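# Fundamental Limits of Leak Detection in Water Pipeline Channels with Junctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a leak can be detected from $N$ frequency measurements at one valve of a known pipe network. The pipe phases are modeled as independent and uniform, and the noise as Gaussian with an unknown, well-conditioned covariance. Existing tests for a single uniform pipe operate at leak sizes of order $N^{-1/2}$. We first show that no test, in any network, detects a leak of smaller order than $N^{-1}+\sqrt{\beta/N}$, where $\beta$ is the friction loss of the leaking pipe. For trees with bounded degrees and admittance ratios we prove a sharper bound, which involves only the junctions between the valve and the leak. We then construct a constant false alarm rate detector that attains this bound within an arbitrarily small power of $N$, at all but a vanishing fraction of leak positions. This holds for trees with $N^{o(1)}$ pipes of comparable loss, when the leak and the losses are polynomially small. Without friction, the resulting boundary is not monotone in depth. It falls from $N^{-1/2}$ to $N^{-1}$ behind order $\log N$ junctions, and then rises until leaks of every size are undetectable.

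**Index Terms.** Leak detection, hypothesis test, detection boundary, multiple scattering.

## I. Introduction

Transient-based leak detection sends a pressure wave into a pipeline and compares the response with that of the intact system. Two questions decide how useful a sensor is: how small a leak it can detect, and through how many junctions it can see.

Yang, McKay and Wang [1] formulated detection as a hypothesis test in Gaussian noise of unknown covariance, and developed two detectors for a single uniform pipe. Their leak signature has $N$ bounded entries, so their asymptotic analysis concerns leaks of order $N^{-1/2}$. They left more complex configurations for future work. Cramér–Rao bounds for leak estimation [2] and localization algorithms for tree networks [3] are available, but they do not give a detection boundary.

In this paper we determine how far the scale $N^{-1/2}$ can be improved when the pipeline has junctions. Each junction weakens the direct echo from the leak, so one might expect detection only to become harder. However, junctions also create narrow resonances, at which a very small leak changes the response substantially. The balance between these effects determines the boundary.

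Both effects are known in wave physics. Multiply scattered waves have been used to image buried reflectors and dissipative layers [4], [5], and weak absorption makes localized resonances visible in reflection [6]. Mean intensity is insensitive to scattering strength [7], while in localized media the mean Fisher information is dominated by rare configurations [8]. We borrow the description of one-dimensional scattering by products of independent random factors [9], [10]. The tail exponent $3/2$ that we meet at a branch is that of the topological resonances of [11], [12]. To our knowledge, this literature contains no matching upper and lower bounds for detection from finitely many noisy frequencies.

We work with a known network whose pipe phases are independent and uniform. Our first result is a lower bound valid for every topology, in the spirit of Fano's limit on broadband matching [13]. Our second is a sharper lower bound for trees with bounded degrees and admittance ratios. It is expressed through one explicit function for each junction between the sensor and the leak. Both are finite-sample bounds, and neither linearizes the response in the leak size.

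We then design a detector that selects resonant frequencies and needs no search over positions along a pipe. It has a constant false alarm rate (CFAR). For trees with $N^{o(1)}$ pipes, polynomially small leaks, and comparable, polynomially small losses, it matches the exponent of the second bound at most leak positions. In particular, a main with logarithmically many side branches attains the exponent of the first bound. In frictionless trees of this kind, the detector works through at least four times the attenuation, in decibels, at which the direct echo is lost.

## II. System model

We consider a network of $n$ pipes with a valve and one pressure sensor at the same point. Except in Theorem 1, the network is a tree rooted at the valve. One pipe leaves the valve, and terminal pipes end at reservoirs or dead ends. We write $f\preceq g$ if pipe $f$ lies on the path from the valve to pipe $g$, allowing $f=g$.

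Pipe $f$ has length $l_f$, wave speed $a_f$, real characteristic admittance $Y_f>0$ and round-trip friction loss $\beta_f\in[0,1]$. Measurements are taken at the frequencies $w_j=jw_1$, $j=1,\dots,N$. A round trip along $f$ multiplies a wave by
$$\xi_f=\exp(-\beta_f-2\mathrm{i}j\theta_f),\qquad \theta_f=w_1l_f/a_f .$$
The valve is a source of admittance $Y_0$ that launches a unit wave at each frequency. The head there is $1+R_j$, where the reflection coefficient satisfies $|R_j|\le1$. Appendix A gives the details and the relation to the model of [1].

A leak lies in pipe $e$, at distance $\phi$ from its valve-side end. It acts as a shunt admittance $\varepsilon Y_e$, and we call $\varepsilon\in(0,1]$ its size. Let $\boldsymbol\Delta\in\mathbb C^N$ have entries $\Delta_j=R_j-R_j^o$, where $R_j^o$ is the intact response. As in [1], the test is
$$H_0:\ \mathbf z_0=\mathbf n_0,\qquad H_1:\ \mathbf z_0=\boldsymbol\Delta+\mathbf n_0,$$
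with secondary data $\mathbf z_m=\mathbf n_m$, $m=1,\dots,K$. The noise vectors are independent $CN(\mathbf 0,\mathbf C_N)$.

Let $y_f$ be the ratio of $Y_f$ to the admittance of the parent of $f$, the valve being the parent of the first pipe. We make the following assumptions, with a fixed constant $B\ge1$.

* **A1.** The phases $\theta_f$ are independent, and each is uniform modulo $2\pi$. The admittances and losses are deterministic.
* **A2.** The eigenvalues of $\mathbf C_N$ lie in $[1/B,B]$.
* **A3.** The network is a tree, each pipe has at most $B$ children, and $1/B\le y_f\le B$ for all $f$.

The detector knows the intact network, including its phases. The false alarm and detection probabilities $P_{\rm FA}$ and $P_{\rm D}$ are computed for the given network, and $\mathbb E$ averages over the phases.

## III. Lower bounds on the detectable leak size

The bounds of this section apply to every test with $P_{\rm FA}\le\eta$. This includes the oracle test that knows $\mathbf C_N$ and all leak parameters.

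### A. Arbitrary networks

Denote $\lambda=\varepsilon+\beta_e$, which measures the total loss in the leaking pipe.

**Theorem 1 (Universal bound).** *Under A1 and A2, in any connected network, with or without loops,*
$$\mathbb E\Big[\sup_\phi P_{\rm D}\Big]\le\eta+2\sqrt{BN\varepsilon^2/\lambda}.$$

**Proof:** See Appendix C-A.

Detection is therefore impossible if $\varepsilon=o(\varepsilon_0)$, where
$$\varepsilon_0=\frac1N+\sqrt{\frac{\beta_e}{N}}. \tag{1}$$

### B. Tree networks

Let $e_1,\dots,e_k=e$ be the pipes on the path from the valve to the leak. The *junction of* $f$ is the one at its valve-side end. Let $\bar y_f$ be the sum of $y_g$ over the other children $g$ of the parent of $f$. The junction is a *series junction* if $\bar y_f=0$, and a *branch* otherwise.

With $t,t'$ independent standard Cauchy variables, define
$$\Lambda_f(p)=\mathbb E\left[\left(\frac{y_f(1+t^2)}{1+(y_ft+\bar y_ft')^2}\right)^{p}\right],\qquad \Lambda(p)=\prod_{i=1}^k\Lambda_{e_i}(p). \tag{2}$$
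The value $+\infty$ is allowed. The quantity that governs detection is
$$\mathcal I=N\varepsilon^2\inf_{1/2\le p\le2}\lambda^{p-2}\Lambda(p). \tag{3}$$

**Theorem 2 (Bound for trees).** *Under A1–A3,*
$$\mathbb E\Big[\sup_\phi P_{\rm D}\Big]\le\eta+4\sqrt{B\mathcal I}.$$
*Suppose instead that there are any number of leaks, of any sizes, at fixed relative positions in pipes $f\succ e$. Then*
$$\mathbb E[P_{\rm D}]\le\eta+3\sqrt{BN\Lambda(1/2)}.$$

**Proof:** See Appendix C-C.

The term $p=1$ in (3) recovers Theorem 1 up to a constant, because $\Lambda(1)=1$. The term $p=1/2$ gives a horizon: when $N\Lambda(1/2)\to0$, even a burst beyond $e$ cannot be detected. Note that $\mathcal I$ does not depend on the size or shape of the subnetworks behind the side branches.

## IV. Leak detection with resonance selection

We now show that Theorem 2 has the correct exponent. We refer to the detector that achieves it as LD-RS.

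### A. Derivation of LD-RS

Let $v_f$ be the reflection coefficient of the intact network at the valve-side end of $f$, looking away from the valve. Define
$$D_f=1+\sum_{g}y_g\frac{1-v_g}{1+v_g},\qquad X_f=\frac{4y_f}{|1+v_f|^2|D_f|^2}, \tag{4}$$
where $g$ runs over $f$ and its siblings. The coefficients are computed from the terminal pipes inward:
$$v_f=\xi_f\Big(\frac2{D_g}-1\Big)\ \text{ for any child $g$ of $f$},\qquad R^o=\frac2{D_{e_1}}-1. \tag{5}$$
For a terminal pipe, $v_f=\xi_f$ at a dead end and $v_f=-\xi_f$ at a reservoir. Under A1, almost surely no $v_f$ equals $-1$.

The number $X_f$ is the factor by which the junction of $f$ magnifies a small change in $v_f$. Put $\Pi(f,g)=\prod_{f\prec f'\preceq g}X_{f'}$, and define
$$d_f=\xi_f\frac{\partial R^o}{\partial\xi_f},\qquad \kappa=\sum_{f\preceq g}\frac{\Pi(f,g)}{|1+v_f|^2}. \tag{6}$$
We write $d_{f,j}$ and $\kappa_j$ for their values at $w_j$.

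Here $d_f$ measures the sensitivity of the response to a loss in pipe $f$, and $\kappa$ is a condition number. When all losses are small relative to $1/\kappa_j$, the proof below shows that $-\Delta_j/d_{e,j}$ is close to $\varepsilon$ plus a term that oscillates with the leak position. We therefore select frequencies at which $|d_{f,j}|$ is large and $\kappa_j$ is controlled, and sum over them so that the oscillating term averages out. This gives Algorithm 1.

---

**Algorithm 1: LD-RS**

1. Compute $d_{f,j}$ and $\kappa_j$ from (4)–(6).
2. For each pipe $f$ and all integer powers of two $\mu,\nu\in[1/N,N]$, form
$$\mathcal J=\mathcal J(f,\mu,\nu)=\{j:\ |d_{f,j}|\ge\mu,\ \kappa_j\le\nu\}.$$
3. For each nonempty set, define
$$T_{f,\mu,\nu}(\mathbf z)=-\frac{\mu}{\sqrt{|\mathcal J|}}\,\mathrm{Re}\sum_{j\in\mathcal J}\frac{[\mathbf z]_j}{d_{f,j}}.$$
Let $T(\mathbf z)$ be the largest of these values, or $0$ if all the sets are empty.
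4. Rank $T(\mathbf z_0),\dots,T(\mathbf z_K)$, breaking ties at random. Accept $H_1$ if $T(\mathbf z_0)$ is among the $\lfloor\eta(K+1)\rfloor$ largest.

---

Step 4 is the usual Monte Carlo calibration [14]. Under $H_0$ the $K+1$ vectors are exchangeable. Hence $P_{\rm FA}=\lfloor\eta(K+1)\rfloor/(K+1)\le\eta$ for every network and every $\mathbf C_N$. The algorithm uses none of $e$, $\phi$, $\varepsilon$ or $\mathbf C_N$.

**Theorem 3 (Detection probability).** *Fix $\delta,\eta\in(0,1)$. Consider a sequence of problems satisfying A1–A3, with $n=N^{o(1)}$ and $1/\eta\le K+1\le N^B$. Suppose that*
$$\max_f\beta_f\le B\lambda,\qquad \lambda\le N^{-\delta},\qquad \mathcal I\ge N^\delta .$$
*Then, as $N\to\infty$, LD-RS satisfies*
$$\mathbb E\left[\frac1{l_e}\int_0^{l_e}P_{\rm D}\,d\phi\right]\to1. \tag{7}$$

**Proof:** See Appendix C-F.

Multiplying $\varepsilon$ by $q\ge1$ multiplies $\lambda$ by at most $q$, and hence multiplies $\mathcal I$ by at least $\sqrt q$. Under these assumptions, the equation $\mathcal I=1$ therefore determines the smallest detectable leak within an arbitrarily small power of $N$.

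### B. Performance evaluation and comparison

We first evaluate the boundary without friction.

**Corollary 1 (Frictionless trees).** *Assume A1–A3, let all $\beta_f=0$, and let $n$ and $K$ be as in Theorem 3. Define*
$$\varepsilon^*=\sup_{1/2\le p\le2}\big(N\Lambda(p)\big)^{-1/p}.$$
*If $\varepsilon=o(\varepsilon^*)$, every test has $\mathbb E[\sup_\phi P_{\rm D}]\le\eta+o(1)$. If $N^\delta\varepsilon^*\le\varepsilon\le N^{-\delta}$ for a fixed $\delta>0$, LD-RS satisfies (7). Moreover:*

*(a) If $k$ is bounded, then $\varepsilon^*\asymp N^{-1/2}$ when the path has no branch, and $\varepsilon^*=N^{-2/3+o(1)}$ when it has at least one.*

*(b) Suppose the path has only series junctions, and put $r_i=(1-y_{e_i})/(1+y_{e_i})$. Let $\max_i|r_i|\to0$ and $\sum_ir_i^2/\log N\to x$. For $x\le4$, we have $\varepsilon^*=N^{-\chi(x)+o(1)}$, where*
$$\chi(x)=\begin{cases}\tfrac12+x,&0\le x\le\tfrac14,\\[2pt] 2\sqrt x-x,&\tfrac14\le x\le4.\end{cases}$$
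*For $x>4$, we have $N\Lambda(1/2)\to0$, so no leak beyond $e$ is detectable.*

**Proof:** See Appendix C-G.

On $[0,1]$, the function $\chi$ is the inverse of the Ingster–Donoho–Jin boundary for sparse normal mixtures [15], [16]. Here the curve continues past its maximum $\chi(1)=1$ and returns to zero.

For general trees, it is convenient to measure depth by the round-trip transmission of the direct echo,
$$\Theta=\prod_{i=1}^k\frac{4y_{e_i}}{(1+y_{e_i}+\bar y_{e_i})^2}.$$

**Corollary 2 (Range and best sensitivity).** *Assume A3.*

*(a) Without friction, $\varepsilon^*\le\max\{\sqrt{\Theta/N},\ 1/(N^2\Theta)\}$.*

*(b) If $\Theta=N^{o(1)}(\beta_e+1/N)$ and $\varepsilon=N^{3\delta}\varepsilon_0$ for a fixed $\delta>0$, then $\mathcal I\ge N^\delta$ for all large $N$.*

**Proof:** See Appendix C-G.

Part (b) yields an example that attains Theorem 1. Take a main with dead-end side branches, in which the valve and all pipes have the same admittance. Give each pipe the loss $\beta\le N^{-b}$, with $b>0$ fixed. Each T-junction multiplies $\Theta$ by $4/9$. Let the main have
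$$\left\lceil\frac{-\log(\beta+1/N)}{\log(9/4)}\right\rceil$$
T-junctions, and place the leak in its last pipe. For every sufficiently small $\delta>0$, Theorem 3 shows that LD-RS detects leaks of size $N^{3\delta}\varepsilon_0$. Thus the exponent in (1) is the best achievable over all networks and all tests.

Finally, we compare with the direct echo alone. Appendix B shows that this echo is undetectable when $\varepsilon\Theta\sqrt N\to0$, so its range ends by $\Theta\approx N^{-1/2}$. By Corollaries 1 and 2(a), LD-RS still detects polynomially small leaks in frictionless trees at $\Theta=N^{-2+\delta}$. For the weak junctions of Corollary 1(b) we have $\Theta=N^{-x+o(1)}$, and the range extends from $x=1/2$ to $x=4$. Table I lists the exponents in that case.

**Table I.** Exponent $\chi$ of the smallest detectable leak $N^{-\chi}$, for weak series junctions without friction.

| Depth $x$ | $0$ | $1/4$ | $1/2$ | $1$ | $3/2+\sqrt2$ | $4$ |
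|---|---|---|---|---|---|---|
| Direct echo, at best | $1/2$ | $1/4$ | $0$ | none | none | none |
| LD-RS and lower bound | $1/2$ | $3/4$ | $\sqrt2-1/2$ | $1$ | $1/2$ | $0$ |

## V. Discussion

This paper has identified the exponent of the smallest detectable leak in low-loss tree networks with random phases. The scale $N^{-1/2}$ used in [1] is optimal for a uniform pipe. With junctions, at the same incident power and noise level, it can improve to $N^{-1}+\sqrt{\beta/N}$ up to an arbitrarily small power of $N$, and no further. The same multiple scattering imposes a horizon beyond which no detector works.

The results have clear restrictions. The gain comes from narrow resonances, so LD-RS needs accurate travel times and a response that has reached steady state. Assumption A1 excludes very low frequencies, at which the pipe phases are not spread out. It also excludes excitation frequencies tuned to the particular network. Theorem 3 is asymptotic, is averaged over leak positions, and does not identify logarithmic factors. We report no simulations or experiments. Natural next problems are the exact exponent for a given looped network and the cost of uncertain travel times.

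## Appendix A: Pipe network signal model

We use the linearized water-hammer equations of [1, App. A], with $Y_f=\mathrm gA_f/a_f$ for gravitational acceleration $\mathrm g$ and cross-section $A_f$. Friction is taken in its low-loss form: we keep the attenuation and neglect the imaginary part of $Y_f$. Without friction this involves no approximation.

A leak of area $s$ under steady pressure head $H^L$ has size $\varepsilon=sY_e^{-1}\sqrt{\mathrm g/(2H^L)}$. The simulation in [1] corresponds to $\varepsilon\approx0.033$ and $\beta\approx0.006$. That work conditions on the measured upstream discharge, which makes the signal linear in $s$. We instead fix the incident wave, so that different networks are compared at equal incident power.

A reflection coefficient $v$ in pipe $f$ corresponds to the input admittance $Y_f(1-v)/(1+v)$. Admittances add at a junction, which gives (4) and (5). Since $|v_f|\le1$, we have $\mathrm{Re}\,D_f\ge1$.

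Fix a frequency. Let $G$ be the map $v_e\mapsto R$ defined by (5), with all side branches held fixed. It is a nonconstant Möbius map of the closed unit disc into itself. Hence $G(v)=(c_1v+c_2)/(1-\rho v)$ with $|\rho|<1$, and
$$G(v')-G(v)=(v'-v)\,G'(v)\,\frac{1-\rho v}{1-\rho v'}. \tag{8}$$
By the chain rule,
$$G'(v_e)=\prod_{i\le k}\frac{4y_{e_i}}{(1+v_{e_i})^2D_{e_i}^2}\prod_{i<k}\xi_{e_i},\qquad d_e=v_eG'(v_e). \tag{9}$$
We write $\tau=\prod_{i\le k}X_{e_i}$, so that $|G'(v_e)|\le\tau$.

Let $\xi'$ be the round-trip factor from the valve-side end of $e$ to the leak. Its argument is $-j\varphi$, where $\varphi=2\theta_e\phi/l_e$. The intact reflection coefficient at the leak is $u=v_e/\xi'$, and $|v_e|\le|u|\le1$. Adding $\varepsilon$ to $(1-u)/(1+u)$ changes $u$ by
$$-\frac{\varepsilon(1+u)^2}{2+\varepsilon(1+u)}. \tag{10}$$
Substitution in (8) gives the exact leak signal
$$\Delta=-\frac{\varepsilon\,\xi'(1+u)^2\,G'(v_e)}{2(1+\varepsilon\zeta)},\qquad \zeta=\frac{(1+u)(1+\rho\xi')}{2(1-\rho v_e)}. \tag{11}$$
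Either $\zeta=0$, or
$$\frac1\zeta=\frac{1-u}{1+u}+\frac{1-\rho\xi'}{1+\rho\xi'}.$$
In both cases $\mathrm{Re}\,\zeta\ge0$. Therefore, for every leak position,
$$|\Delta|\le\min\{2,\ 2\varepsilon|G'(v_e)|\}. \tag{12}$$

## Appendix B: Benchmark methods

### A. Oracle detector

For a given network and leak, the Kullback–Leibler divergence between the hypotheses is $\boldsymbol\Delta^H\mathbf C_N^{-1}\boldsymbol\Delta\le B\|\boldsymbol\Delta\|^2$. By Pinsker's inequality, every test with $P_{\rm FA}\le\eta$ satisfies
$$P_{\rm D}\le\eta+\sqrt{B\|\boldsymbol\Delta\|^2/2}. \tag{13}$$

### B. Direct echo

The direct echo is the wave that travels straight to the leak and back. Evaluating (9) and (10) with all other reflected waves set to zero gives its amplitude,
$$-\frac{\varepsilon}{2+\varepsilon}\,\Theta\,\xi'\prod_{i<k}\xi_{e_i}.$$
In the benchmark problem, this term replaces $\Delta_j$. Its energy is at most $N\varepsilon^2\Theta^2/4$. By (13), $P_{\rm D}\le\eta+o(1)$ whenever $\varepsilon\Theta\sqrt N\to0$.

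## Appendix C: Technical proofs

The symbols $c,C$ denote positive constants that depend only on $B$ and on a fixed parameter $\gamma\in(0,1/2)$.

### A. Proof of Theorem 1

Fix a frequency. Let $\mathbf b\in\mathbb C^{2n}$ collect the amplitudes of the waves entering the pipes at their two ends. We scale them so that squared modulus is power and the incident power is $1$. Then
$$\mathbf b=\mathbf b_0+\mathbf U\mathbf b,\qquad \mathbf U=\mathbf S\boldsymbol\Xi .$$
Here $\boldsymbol\Xi$ is the diagonal matrix of one-way factors $\exp(-\beta_f/2-\mathrm ij\theta_f)$. The vector $\mathbf b_0$ and the matrix $\mathbf S$ describe scattering at the nodes. The nodes conserve power, so $[\mathbf b_0,\mathbf S]$ consists of rows of a unitary matrix. Hence, in the positive semidefinite order,
$$\mathbf b_0\mathbf b_0^H=\mathbf I-\mathbf S\mathbf S^H\le\mathbf I-\mathbf U\mathbf U^H .$$
Telescoping gives $\sum_{m\ge0}\mathbf U^m\mathbf b_0\mathbf b_0^H(\mathbf U^m)^H\le\mathbf I$.

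For $|\omega|<1$ we have $(\mathbf I-\omega\mathbf U)^{-1}\mathbf b_0=\sum_m\omega^m\mathbf U^m\mathbf b_0$. By Parseval's identity and Fatou's lemma, each entry of this vector has mean square at most $1$ on the circle $|\omega|=1$. By A1, $\omega\mathbf U$ has the law of $\mathbf U$ for every such $\omega$. Consequently $\mathbf I-\mathbf U$ is almost surely invertible, and each entry of $\mathbf b$ has mean square at most $1$.

Let $W$ be the total power of the two waves entering $e$. Then $\mathbb EW\le2$. The power dissipated in $e$ is $(1-\exp(-\beta_e))W\le1$, so $\beta_eW\le2$.

Next, let $Z_{xx'}$ be the head at $x$ per unit discharge injected at $x'$, in the intact network with the valve admittance included. The valve is the point $0$. Reciprocity gives $Z_{0\phi}=Z_{\phi0}$, and passivity gives $\mathrm{Re}\,Z_{\phi\phi}\ge0$. The source injects the discharge $2Y_0$, so the intact head at the leak is $h=2Y_0Z_{\phi0}$. The leak withdraws $\varepsilon Y_eh/(1+\varepsilon Y_eZ_{\phi\phi})$. Since $h$ is the sum of two waves,
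$$|\Delta|=\frac{\varepsilon Y_e|h|^2}{2Y_0|1+\varepsilon Y_eZ_{\phi\phi}|}\le\varepsilon W .$$

Thus $\beta_e|\Delta|\le2\varepsilon$. Also $\varepsilon|\Delta|\le2\varepsilon$, and adding these gives $|\Delta|\le4\varepsilon/\lambda$. Therefore
$$\mathbb E\sup_\phi|\Delta|^2\le\frac{4\varepsilon^2}{\lambda}\,\mathbb EW\le\frac{8\varepsilon^2}{\lambda}.$$
Summing over the frequencies and applying (13) and Jensen's inequality proves the theorem. ∎

### B. Moments at a junction

In the *lossless model*, the factors $\xi_f$ are independent and uniform on the unit circle. By (5), each $v_f$ is then $\xi_f$ times a unimodular function of the factors beyond $f$. Induction from the terminal pipes shows that the $v_f$ are also independent and uniform.

We may therefore write $(1-v_f)/(1+v_f)=\mathrm it_f$, with independent standard Cauchy variables $t_f$. Then
$$\frac1{|1+v_f|^2}=\frac{1+t_f^2}4,\qquad X_f=\frac{y_f(1+t_f^2)}{1+(\sum_gy_gt_g)^2}. \tag{14}$$
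Variables at different junctions are independent. Since Cauchy scales add, $\mathbb EX_f^p=\Lambda_f(p)$. Put $\psi_f=\log\Lambda_f$ and $\psi=\log\Lambda$.

**Lemma 1.** *In the lossless model, under A3, the following hold.*

*(a) At a branch, for each $M\ge1$, there is an event $\mathcal B_M$ of probability at least $cM^{-3/2}$ that depends only on this junction. On it, $X_f\ge cM$. Also $X_g\le CM$ and $|1+v_g|^{-2}\le CM$, for $g=f$ and for all siblings $g$ of $f$.*

*(b) At a series junction, $1/B\le X_f\le B$. At a branch, $\mathbb EX_f^{3/2-\gamma/2}\le C$, and $\Lambda_f(p)=\infty$ for $p\ge3/2$.*

*(c) The function $\psi_f$ is convex, $\psi_f(p)=\psi_f(1-p)$, and*
$$\psi_f(1)=0,\qquad \psi_f'(1)=\log\frac{(1+y_f+\bar y_f)^2}{4y_f}.$$

*(d) Let $p\in[1/2,2]$ at a series junction, or $p\in[1/2,3/2-\gamma]$ at a branch. Then*
$$|\psi_f(p)|\le C,\qquad 0\le\psi_f'(p)\le C,\qquad \psi_f''(p)\le-C\psi_f(1/2).$$

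**Proof:** (a) Choose a sibling $f'$. Let $\mathcal B_M$ be the event that
$$\sqrt M\le t_f\le2\sqrt M,\qquad |y_ft_f+y_{f'}t_{f'}|\le1,$$
and that $|t_g|\le1$ for all other siblings. The first condition has probability at least $cM^{-1/2}$. Given $t_f$, the second confines $t_{f'}$ to an interval of length at least $2/B$, on which its density is at least $c/M$. The remaining conditions have probability at least $2^{-B}$. The stated bounds follow from (14).

(b) At a series junction, (14) places $X_f$ between $y_f$ and $1/y_f$. At a branch, convolution of Cauchy densities gives
$$\mathbb E\left[\frac1{1+(y_ft+\bar y_ft')^2}\,\Big|\,t\right]=\frac{1+\bar y_f}{(1+\bar y_f)^2+y_f^2t^2}\le\frac C{1+t^2}.$$
For $1\le p<3/2$, this yields $\Lambda_f(p)\le C\,\mathbb E(1+t^2)^{p-1}<\infty$. Divergence for $p\ge3/2$ follows from (a).

(c) Convexity follows from Hölder's inequality. Given the siblings, the map $F:v_f\mapsto2/D_f-1$ is an automorphism of the disc, and $X_f=|F'(v_f)|$. A change of variable on the circle gives
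$$\int|F'|^p=\int|(F^{-1})'|^{1-p}.$$
Both $|F'|$ and $|(F^{-1})'|$ are Poisson kernels of radius $|F(0)|$, so they have the same distribution. This proves the symmetry.

It follows that $\psi_f(1)=\psi_f(0)=0$ and $\psi_f'(1)=-\mathbb E\log X_f$. The latter is evaluated using $\mathbb E\log(1+b^2t^2)=2\log(1+b)$ for $b\ge0$.

(d) Symmetry and convexity give $\psi_f'(p)\ge\psi_f'(1/2)=0$ and $\psi_f(p)\ge-\psi_f'(1)/2\ge-C$. The upper bounds on $\psi_f$ and $\psi_f'$ follow from (b). Next,
$$\psi_f''(p)\le C\,\mathbb E[X_f^p\log^2X_f],\qquad -\psi_f(1/2)\ge1-\mathbb E\sqrt{X_f}=\tfrac12\mathbb E(\sqrt{X_f}-1)^2 .$$
At a series junction, we conclude by using $x^p\log^2x\le C(\sqrt x-1)^2$ on $[1/B,B]$. At a branch, the first expectation is at most $C$ by (b). The last is at least $c$ by (a), applied with a large constant $M$. ∎

### C. Proof of Theorem 2

We first show that, also with friction,
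$$\mathbb E\tau^p\le\Lambda(p),\qquad p>0. \tag{15}$$
Consider $4y_f/((1+v_f)D_f)^2$ as a function of one variable $v_g$ of the junction, with the others fixed in the closed disc and different from $-1$. This rational function has no pole in the closed disc. For $g\ne f$, this is because $|D_f|\ge1$. For $g=f$, write
$$(1+v_f)D_f=(1+v_f)A+y_f(1-v_f),\qquad \mathrm{Re}\,A\ge1.$$
A zero of this expression has modulus $|A+y_f|/|A-y_f|>1$.

Thus $X_f^p$ is subharmonic in each variable, and its circular means increase with the radii. If the variables of the junction have fixed moduli and independent uniform arguments, it follows that $\mathbb EX_f^p\le\Lambda_f(p)$.

Now condition on all phases except those of $e_1$ and its siblings. This fixes $X_{e_2},\dots,X_{e_k}$ and the moduli of the variables at the junction of $e_1$. Their arguments remain independent and uniform, so $X_{e_1}^p$ can be integrated out. Repeating the step for $e_2,\dots,e_k$ proves (15).

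Since $|v_e|\le\exp(-\beta_e)$, the Schwarz–Pick lemma gives, for $\beta_e>0$,
$$|G'(v_e)|\le\frac1{1-\exp(-2\beta_e)}\le\frac3{2\beta_e}.$$
By (12), $\beta_e|\Delta|\le3\varepsilon$ and $\varepsilon|\Delta|\le2\varepsilon$. Hence $|\Delta|\le5\varepsilon/\lambda$. For $p\in[1/2,2]$ we obtain
$$\sup_\phi|\Delta|^2\le(5\varepsilon/\lambda)^{2-p}(2\varepsilon\tau)^p\le25\,\varepsilon^2\lambda^{p-2}\tau^p .$$
By (15), $\mathbb E\sup_\phi\|\boldsymbol\Delta\|^2\le25\,\mathcal I$. The first claim follows from (13).

For the second claim, (8) gives
$$|G(v_e)-G(0)|^2\le4\min\{1,\tau\}^2\le4\sqrt\tau .$$
Leaks beyond $e$ leave $G$ unchanged. They replace $v_e$ by $\xi_e$ times a number in the closed disc that depends only on the pipes beyond $e$. The proof of (15) therefore applies to the leaking network too. Comparing both responses with $G(0)$ gives $\mathbb E|\Delta|^2\le16\Lambda(1/2)$, and (13) completes the proof. ∎

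### D. Stability of resonances

We regard $v_f$, $\tau$ and $\kappa$ as functions of the vector $\boldsymbol\xi=(\xi_f)$ in the closed unit polydisc.

**Lemma 2.** *Assume A3. Suppose that $\kappa(\boldsymbol\xi)<\infty$ and*
$$\|\tilde{\boldsymbol\xi}-\boldsymbol\xi\|_\infty\le\sigma\le\frac1{32B\kappa(\boldsymbol\xi)}.$$
*Then*
$$\kappa(\tilde{\boldsymbol\xi})\le2\kappa(\boldsymbol\xi),\qquad \tau(\tilde{\boldsymbol\xi})\ge\tfrac12\tau(\boldsymbol\xi),\qquad |v_e(\tilde{\boldsymbol\xi})-v_e(\boldsymbol\xi)|\le8\sigma\kappa(\boldsymbol\xi).$$
*Moreover, the quantity $\zeta$ in (11) satisfies $|\zeta|\le16B\kappa$.*

**Proof:** Move along the segment from $\boldsymbol\xi$ to $\tilde{\boldsymbol\xi}$ in unit time. As long as $\kappa$ is finite, (5) gives
$$|\dot v_f|\le\sigma+\sum_{g\text{ child of }f}X_g|\dot v_g|.$$
By induction, $|\dot v_f|\le\sigma\sum_{g\succeq f}\Pi(f,g)$. Therefore
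$$\sum_f\frac{|\dot v_f|}{|1+v_f|^2}\le\sigma\kappa. \tag{16}$$

Each term of $\kappa$, and also $\tau$, is a constant times a product of factors $|1+v_f|^{-2}$ for distinct pipes and $|D_f|^{-2}$ for distinct junctions. We have $|1+v_f|\le2$ and $|D_f|\ge1$. The logarithmic derivative of such a product thus has modulus at most
$$\sum_f\frac{2|\dot v_f|}{|1+v_f|}+\sum_f\frac{4y_f|\dot v_f|}{|1+v_f|^2}\le8B\sum_f\frac{|\dot v_f|}{|1+v_f|^2}. \tag{17}$$
By (16) and (17), the derivative of $1/\kappa$ has modulus at most $8B\sigma$. Hence $\kappa\le\frac43\kappa(\boldsymbol\xi)$. This keeps every $v_f$ away from $-1$, so the bound persists along the whole segment.

It follows that $\log\tau$ changes by at most $1/3$. Integrating $|\dot v_e|\le4\sigma\kappa$, which follows from (16), gives the bound on $v_e$.

For the last claim, vary $v_e$ at unit speed in (9), with the side branches fixed. Then $|\dot v_{e_i}|\le\Pi(e_i,e)$, and the calculation in (17) gives $|G''(v_e)/G'(v_e)|\le8B\kappa$. We also have $G''(v)/G'(v)=2\rho/(1-\rho v)$ and $\kappa\ge1/4$. Therefore
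$$|\zeta|\le\frac2{|1-\rho v_e|}\le2+\left|\frac{G''(v_e)}{G'(v_e)}\right|\le16B\kappa .$$
∎

### E. Probability of a stable resonance

**Lemma 3.** *Assume the hypotheses of Theorem 3, and put $\gamma=\delta/40$. For all large $N$, there are an event $\mathcal G$ of the lossless model and a number $\tau_0\in[N^{-2\gamma},1/\lambda]$ such that*
$$\tau\ge\tau_0\ \text{ and }\ \kappa\le N^{-\gamma}/\lambda\ \text{ on }\mathcal G,\qquad N\varepsilon^2\tau_0^2\,\mathbb P(\mathcal G)\ge N^{\delta/2}.$$

**Proof:** We tilt the junctions on the path so that a resonance of the required height becomes typical. We then check that no other part of the network resonates much more strongly.

*Choice of the tilt.* Use $\mathcal I\ge N^\delta$ at $p=1$ and at $p=1/2$. Since $\varepsilon\le\lambda\le1$, this gives
$$\lambda\ge N^{\delta-1},\qquad -\psi(1/2)\le\log N. \tag{18}$$
Put $\Omega=N^{-7\gamma}/\lambda$, so that $1\le\Omega\le N$. Let $\bar p=2$ if the path has no branch, and $\bar p=3/2-\gamma$ otherwise. Let $p$ be the largest number in $[1/2,\bar p]$ for which
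$$A:=\exp(\psi'(p))\le\Omega .$$
It exists because $\psi'(1/2)=0$.

If $A=\Omega$ or $p=2$, set $M=1$. Otherwise $p=3/2-\gamma$ and the path has a branch. In that case, set $M=\Omega/A$ and call one branch on the path *special*. In all cases,
$$MA\le\Omega,\qquad M^{1/2}A^{2-p}\ge N^{-\gamma}\,\Omega^{2-p}. \tag{19}$$
In the special case, the second inequality uses $2-p=1/2+\gamma$ and $M\le N$.

Define a law $\mathbb Q$ under which the junctions remain independent. The special junction, if there is one, is conditioned on the event $\mathcal B_M$ of Lemma 1(a) for its pipe on the path. Every other junction on the path is given the density $X_{e_i}^p/\Lambda_{e_i}(p)$. The remaining junctions are unchanged.

*Definition of $\mathcal G$.* Let $\mathcal G$ be the event that $\mathcal B_M$ holds, when there is a special junction, and that the following three conditions hold.

1. Each initial partial sum of the $\log X_{e_i}$ over the tilted junctions is within $\gamma\log N$ of its $\mathbb Q$-mean.
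2. We have $1+t_f^2\le N^\gamma$ for every pipe whose junction is not special.
3. We have $\Pi(f,g)\le N^\gamma$ whenever no factor of $\Pi(f,g)$ belongs to the junction of any $e_i$.

By Lemma 1(d) and (18), the full sum in condition 1 has $\mathbb Q$-variance at most $C\log N$. By Kolmogorov's maximal inequality, that condition fails with probability $O(1/\log N)$.

By Lemma 1(b) and (d), the density of each tilted junction is bounded in $L^{1+\gamma/3}$. Hölder's inequality and the Cauchy tail show that condition 2 fails with probability at most $CnN^{-c}$.

Each product in condition 3 has mean $1$, so that condition fails with probability at most $n^2N^{-\gamma}$. Since $n=N^{o(1)}$, we conclude that $\mathbb Q(\mathcal G)\to1$.

*Bounds on $\mathcal G$.* The tilted means $\psi_{e_i}'(p)$ are nonnegative. By Lemma 1(d), their sum lies between $\log A-C$ and $\log A$. Condition 1 therefore gives
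$$\tau\ge cMAN^{-\gamma}\ge\tau_0:=MAN^{-2\gamma}.$$
It also bounds the product of the tilted $X_{e_i}$, over any consecutive stretch of the path, by $AN^{2\gamma}$.

Consider a term $\Pi(f,g)/|1+v_f|^2$ of $\kappa$. The factor $|1+v_f|^{-2}$ and the factors $X_{f'}$ all belong to distinct junctions. At most one belongs to the special junction, and it is at most $CM$. The other factors fall into four groups:

* the factor $|1+v_f|^{-2}$, which is at most $N^\gamma$;
* a stretch along the path, which contributes at most $AN^{2\gamma}$;
* at most one factor $X_{f'}$ for a sibling $f'$ of a path pipe, which is at most $BN^\gamma$;
* a product covered by condition 3, which is at most $N^\gamma$.

Consequently
$$\kappa\le Cn^2N^{5\gamma}MA\le N^{6\gamma}\Omega=N^{-\gamma}/\lambda .$$

*Probability of $\mathcal G$.* We undo the change of measure. Condition 1 and Lemma 1(a) and (d) give
$$\mathbb P(\mathcal G)\ge c\,M^{-3/2}\Lambda(p)A^{-p}N^{-2\gamma}\,\mathbb Q(\mathcal G).$$
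Together with (19), this yields, for large $N$,
$$\tau_0^2\,\mathbb P(\mathcal G)\ge N^{-7\gamma}M^{1/2}A^{2-p}\Lambda(p)\ge N^{-8\gamma}\Omega^{2-p}\Lambda(p)\ge N^{-19\gamma}\lambda^{p-2}\Lambda(p).$$
Hence $N\varepsilon^2\tau_0^2\,\mathbb P(\mathcal G)\ge N^{-19\gamma}\mathcal I\ge N^{\delta/2}$. ∎

### F. Proof of Theorem 3

The proof has three steps. We count the resonant frequencies, bound the mean output of one filter, and compare it with the noise.

*Step 1: Counting resonances.* The responses at different harmonics are dependent, because they are functions of the same phases. We use prime harmonics to obtain approximate pairwise independence.

Divide the unit circle into $L=\lceil1/\lambda\rceil$ equal arcs. This divides the $n$-dimensional torus into $L^n$ cells. Let $\mathcal G'$ be the union of the cells that meet $\mathcal G$. Let $V$ be the number of primes $j\in(N/2,N]$ for which $(\exp(-2\mathrm ij\theta_f))_f\in\mathcal G'$.

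Each of these vectors is uniform on the torus, and there are at least $cN/\log N$ such primes. Hence
$$\mathbb EV\ge cN\,\mathbb P(\mathcal G)/\log N.$$
This tends to infinity by Lemma 3, since $\varepsilon\tau_0\le1$.

Let $j\ne j'$ be two of these primes. They are coprime, so given $\exp(-2\mathrm ij\theta_f)$, the number $\exp(-2\mathrm ij'\theta_f)$ is uniform on $j$ equally spaced points. An arc contains at most $j/L+1$ of them. The conditional probability of any cell is therefore at most
$$L^{-n}(1+L/j)^n\le L^{-n}\exp(4nN^{-\delta})=L^{-n}(1+o(1)),$$
where we used (18). Thus $\mathbb EV^2\le\mathbb EV+(1+o(1))(\mathbb EV)^2$. By Chebyshev's inequality, $V\ge\mathbb EV/2$ with probability tending to one.

For each counted $j$, the actual vector $\boldsymbol\xi$ is within $(2\pi+B)\lambda$ of a point of $\mathcal G$. Lemma 2 applies at that point, since $\lambda\kappa\le N^{-\gamma}$ on $\mathcal G$. At the frequency $w_j$ it gives
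$$\kappa_j\le2N^{-\gamma}/\lambda,\qquad \tau\ge\tau_0/2,\qquad |v_e|=1-o(1).$$
Also $\sum_f\beta_f\le Bn\lambda\to0$. By (9), $|d_{e,j}|\ge\tau_0/4$ for large $N$.

Choose powers of two $\mu\in(\tau_0/8,\tau_0/4]$ and $\nu\in[2N^{-\gamma}/\lambda,\,4N^{-\gamma}/\lambda)$. For large $N$, both lie in $[1/N,N]$. The set $\mathcal J=\mathcal J(e,\mu,\nu)$ contains every counted $j$. By Lemma 3, with probability tending to one,
$$|\mathcal J|\ge\varepsilon^2\mu^2|\mathcal J|\ge N^{\delta/3}. \tag{20}$$

*Step 2: Mean output.* Every $j\in\mathcal J$ has $\lambda\kappa_j\le4N^{-\gamma}$. Lemma 2 gives $\varepsilon\zeta=o(1)$. Apply the same lemma to the perturbation that removes all friction. It gives $|v_e|=1-o(1)$, and hence $|u|=1-o(1)$.

Write $v_{e,j}$ for $v_e$ at $w_j$. By (9) and (11), uniformly in $j\in\mathcal J$ and in the leak position,
$$-\frac{\Delta_j}{d_{e,j}}=\frac{\varepsilon(2+u+1/u)}{2(1+\varepsilon\zeta)}=\varepsilon\big[1+\cos(\arg v_{e,j}+j\varphi)+o(1)\big]. \tag{21}$$
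Neither $\mathcal J$ nor $v_{e,j}$ depends on $\varphi$. By orthogonality,
$$\frac1{2\pi}\int_0^{2\pi}\Big(\sum_{j\in\mathcal J}\cos(\arg v_{e,j}+j\varphi)\Big)^2d\varphi=\frac{|\mathcal J|}2 .$$
The sum of cosines is therefore at least $-|\mathcal J|/4$, except on a fraction at most $8/|\mathcal J|$ of each period.

As the leak moves along the pipe, $\varphi$ covers $[0,2\theta_e]$. The fraction of exceptional positions is thus at most $8(1+\pi/\theta_e)/|\mathcal J|$. This tends to zero in probability, by (20) and the bound $\mathbb P(\theta_e<x)\le x/(2\pi)$. At every other position, (20) and (21) give
$$T_{e,\mu,\nu}(\boldsymbol\Delta)\ge\tfrac12\varepsilon\mu\sqrt{|\mathcal J|}\ge\tfrac12N^{\delta/6}.$$

*Step 3: Noise.* Every filter in Algorithm 1 has norm at most $1$. Its output on a noise vector is therefore centered Gaussian, with variance at most $B/2$. There are $O(n\log^2N)$ filters and at most $N^B$ noise vectors. By a union bound, all these outputs have modulus at most $\log N$ with probability tending to one.

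On this event, when (20) holds and the position is not exceptional,
$$T(\mathbf z_0)\ge\tfrac12N^{\delta/6}-\log N>\log N\ge\max_{1\le m\le K}T(\mathbf z_m)$$
for large $N$. Since $\lfloor\eta(K+1)\rfloor\ge1$, LD-RS accepts $H_1$. This proves (7). ∎

### G. Proofs of Corollaries 1 and 2

Without friction, $\mathcal I=\inf_pN\varepsilon^p\Lambda(p)$. Hence $\mathcal I\le(\varepsilon/\varepsilon^*)^{1/2}$ if $\varepsilon<\varepsilon^*$, and $\mathcal I\ge(\varepsilon/\varepsilon^*)^{1/2}$ if $\varepsilon\ge\varepsilon^*$. The first two claims of Corollary 1 follow from Theorems 2 and 3.

Let $k$ be bounded. If the path has no branch, Lemma 1 gives $\Lambda(p)\asymp1$ on $[1/2,2]$, so $\varepsilon^*\asymp N^{-1/2}$. If it has a branch, then $\Lambda$ is bounded below, is bounded above on $[1/2,3/2-\gamma]$ for each $\gamma$, and is infinite on $[3/2,2]$. This gives $\varepsilon^*=N^{-2/3+o(1)}$, and proves part (a).

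At a series junction with coefficient $r$, we have $X_f=(1-r^2)/|1+rv_f|^2$. By Parseval's identity,
$$\Lambda_f(p)=(1-r^2)^p\sum_{m\ge0}\binom{-p}{m}^2r^{2m}=1+p(p-1)r^2+O(r^4),$$
uniformly for $p\in[1/2,2]$ as $r\to0$. In part (b), therefore, $\Lambda(p)=N^{xp(p-1)+o(1)}$, and
$$\chi(x)=\min_{1/2\le p\le2}\Big\{\frac1p+x(p-1)\Big\}.$$
The minimum is at $p=2$ for $x\le1/4$, and at $p=1/\sqrt x$ for $1/4\le x\le4$. For $x>4$, we have $N\Lambda(1/2)=N^{1-x/4+o(1)}\to0$. This proves Corollary 1.

By Lemma 1(c), $\psi$ is convex with $\psi(1)=0$ and $\psi'(1)=-\log\Theta$. Hence
$$\Lambda(p)\ge\Theta^{1-p}.$$
It follows that $\varepsilon^*\le\sup_p\Theta(N\Theta)^{-1/p}$. The supremum is attained at $p=2$ or $p=1/2$, which gives Corollary 2(a).

For Corollary 2(b), put $\lambda_0=\varepsilon_0+\beta_e$. By (1), $\lambda_0\asymp\beta_e+1/N$ and $N\varepsilon_0^2\ge\lambda_0$. At $\varepsilon=\varepsilon_0$ we therefore have
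$$\mathcal I\ge\frac{N\varepsilon_0^2}{\lambda_0}\inf_{1/2\le p\le2}\Big(\frac{\lambda_0}\Theta\Big)^{p-1}\ge N^{-o(1)}.$$
Multiplying $\varepsilon$ by $N^{3\delta}$ multiplies $\mathcal I$ by at least $N^{3\delta/2}$, which completes the proof. ∎

## References

[1] L. Yang, M. R. McKay, and X. Wang, "Hypothesis test procedures for detecting leakage signals in water pipeline channels," arXiv:2210.13032, 2022.

[2] A. Keramat, M. S. Ghidaoui, X. Wang, and M. Louati, "Cramer-Rao lower bound for performance analysis of leak detection," *J. Hydraulic Eng.*, vol. 145, no. 6, 2019.

[3] X. Wang, G. A. Camino, T.-C. Che, and M. S. Ghidaoui, "Factorized wave propagation model in tree-type pipe networks and its application to leak localization," *Mech. Syst. Signal Process.*, vol. 147, 2021.

[4] J.-P. Fouque and O. V. Poliannikov, "Time reversal detection in one-dimensional random media," *Inverse Problems*, vol. 22, 2006.

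[5] J.-P. Fouque, J. Garnier, A. Nachbin, and K. Sølna, "Imaging of a dissipative layer in a random medium using a time reversal method," in *Monte Carlo and Quasi-Monte Carlo Methods 2002*. Springer, 2004.

[6] K. Yu. Bliokh *et al.*, "Localized modes in open one-dimensional dissipative random systems," *Phys. Rev. Lett.*, vol. 97, 2006, arXiv:cond-mat/0608509.

[7] R. Pierrat, P. Ambichl, S. Gigan, A. Haber, R. Carminati, and S. Rotter, "Invariance property of wave scattering through disordered media," *Proc. Natl. Acad. Sci.*, vol. 111, p. 17765, 2014.

[8] M. Horodynski *et al.*, "Invariance property of the Fisher information in scattering media," *Phys. Rev. Lett.*, vol. 127, 2021, arXiv:2106.11627.

[9] M. V. Berry and S. Klein, "Transparent mirrors: rays, waves and localization," *Eur. J. Phys.*, vol. 18, 1997.

[10] C. Texier and A. Comtet, "Universality of the Wigner time delay distribution for one-dimensional random potentials," *Phys. Rev. Lett.*, vol. 82, 1999.

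[11] S. Gnutzmann, H. Schanz, and U. Smilansky, "Topological resonances in scattering on networks (graphs)," *Phys. Rev. Lett.*, vol. 110, 2013.

[12] Y. Colin de Verdière and F. Truc, "Topological resonances on quantum graphs," *Ann. Henri Poincaré*, vol. 19, 2018, arXiv:1604.01732.

[13] R. M. Fano, "Theoretical limitations on the broadband matching of arbitrary impedances," *J. Franklin Inst.*, vol. 249, 1950.

[14] E. L. Lehmann and J. P. Romano, *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[15] Yu. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, vol. 6, 1997.

[16] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, no. 3, 2004.
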